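\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}

\newcommand{\pars}{\mathit{pars}}
\newcommand{\Ans}{\mathit{Ans}}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\sel}{\mathit{sel}}
\newcommand{\nf}{\mathit{nf}}
\newcommand{\id}{\mathit{id}}
\newcommand{\s}[1]{\mathtt{#1}}
\newcommand{\nm}[1]{\ulcorner #1\urcorner}
\newcommand{\pf}[1]{\langle #1\rangle}

\title{What Well-Typed Logic Programs Can Define}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polymorphic type systems for logic programs obtain subject reduction from
the {\em head condition}. We determine what this condition costs in
expressive power. We compare definite programs by their computed answers,
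assume transparent function declarations, and allow auxiliary types and
predicates. A set of atoms having the declared type of their predicate is
definable under the head condition if and only if it is recursively
enumerable and the types of its subterms have bounded {\em width}, that is,
can be built with boundedly many registers. The {\em semi-generic} programs
of Deransart and Smaus define exactly the same sets, provided the arguments
of the defined predicate are head-generic. So do those semi-generic programs
in which no call instantiates a declared type. This makes the duality between
the head condition and polymorphic recursion precise. For datatypes in the
style of ML, width is always bounded, so nothing is lost. For the more
liberal declarations of G\"odel, a three-clause compiler to typed stack code
has no equivalent in any of these classes. Finally, we show that a decidable
condition, which assigns directions to type parameters rather than to
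arguments, ensures subject reduction and suffices to define every recursively
enumerable set of well-typed atoms.
\end{abstract}

\noindent{\bf Keywords:} logic programming, prescriptive typing, head
condition, polymorphic recursion, expressive power, pebbling

\section{Introduction}

A prescriptive type system rejects some programs in order to give guarantees
about the others. For logic programs, the main guarantee is {\em subject
reduction}: resolution preserves well-typedness, so that no types are needed
at runtime~\cite{MO84,HT92}. With parametric polymorphism, it rests on two
restrictions. {\em Transparency} says that the type of a term determines the
types of its subterms. The {\em head condition} says that a clause may not
specialise the declared type of the predicate it defines.

Some harmless programs violate the head condition. This is only an
inconvenience if they can always be rewritten, but it is a real loss if some
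{\em relations} cannot be programmed at all. Deransart and
Smaus~\cite[Sec.~5]{DS00} met this issue when they generalised the head
condition to {\em semi-genericity}. They asked whether the generalisation is
significant, and found no natural example showing that it is. They suspected
that a certain relation could not be defined under the head condition, but
then defined it using polymorphic recursion. From this experience they
suggested a duality between the head condition and monomorphic recursion.

In this paper, we characterise the sets of computed answers that each of
these disciplines can define. Programs are definite, all function symbols are
transparent, and auxiliary types, functions and predicates may be declared.
The decisive quantity is the {\em width} of a type, the number of registers
needed to build it from its constructors. Our main result can be put thus:
\begin{quote}
The head condition bounds the width of types, and nothing else.
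\end{quote}
More precisely, let $R$ be a recursively enumerable (r.e.) set of atoms with
predicate $p$, closed under renaming, whose arguments have the declared type
of $p$. Regard all arguments of $p$ as head-generic. We prove the following
equivalences.

\begin{center}
\begin{tabular}{p{6.3cm}|p{4.7cm}}
$R$ is defined by a program that\,\dots & iff the types of subterms in
$R$\,\dots\\\hline
fulfils the head condition and uses only monomorphic recursion &
are finite in number\\[1ex]
fulfils the head condition & have bounded width\\
fulfils the dual {\em body condition} & have bounded width\\
is semi-generic & have bounded width\\[1ex]
is {\em directed} & are arbitrary
\end{tabular}
\end{center}

The three middle rows are Thm.~\ref{main-thm}. They show that semi-genericity
adds no expressive power, and that instantiating types in heads and
instantiating them in calls can replace each other. The last row is
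Thm.~\ref{directed-thm}. Directedness is a decidable condition for subject
reduction, modelled on existentially typed predicates~\cite{J02}, and the
theorem shows that no other such condition can define more.

The three levels are distinct. The example of~\cite{DS00} separates the first
from the second, and the usual compiler from expressions to stack code
separates the second from the third. The latter separation needs a function
symbol whose range type is not just a constructor applied to distinct
parameters. G\"odel~\cite{HL94} allows such symbols, while
Mercury~\cite{SHC96} and ML do not~\cite{S01}. Without them, we show that every
$R$ as above is definable under the head condition.

The closest earlier result that we know is due to Kahrs~\cite{K96}, who showed
that the treatment of recursion in ML makes some computable functions
undefinable. The first row, which is the easy one, is a counterpart of his
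result for logic programs. The others concern what remains once polymorphic
recursion is admitted.

Section~\ref{prelim-sec} fixes the notation and the classes of programs.
Section~\ref{width-sec} proves that semi-generic programs have bounded width,
and Section~\ref{define-sec} proves the converse.
Section~\ref{directed-sec} treats directed programs.
Section~\ref{cost-sec} returns to the questions of~\cite{DS00}, and
Section~\ref{conclusion-sec} concludes.

\section{Preliminaries}\label{prelim-sec}

For the basic notions of logic programming see~\cite{L87}. Programs are finite
sets of definite clauses, and unification is ordinary untyped unification. A
bar, as in $\bar t$, denotes a tuple.

\subsection{Derivation Trees and Answers}

A {\bf skeleton} for a program $P$ is a finite ordered tree labelled with
clauses of $P$, renamed apart. A node labelled $a_0\leftarrow a_1,\dots,a_m$
has $m$ children. The $i$th child is either an {\bf incomplete} leaf, which
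has no clause, or has a clause whose head has the predicate of $a_i$. In the
second case, equating $a_i$ with that head gives one equation per argument.
If all these equations have a most general unifier (MGU), applying it gives a
{\bf most general derivation tree}~\cite{DM93,DS00}.

We write $\Ans_P(p)$ for the set of root heads with predicate $p$ of most
general derivation trees without incomplete leaves. These are the computed
instances of the query $p(\bar X)$, that is, the $s$-semantics of
$p$~\cite{FLMP89}. They determine the computed answers of every atomic query
for $p$. Answers are always considered up to renaming.

We use the computational completeness of definite programs in the following
form. It is obtained by generating a ground tuple together with its G\"odel
number, and running a semi-decision procedure on the number.

\begin{propo}[\cite{T77,L87}]\label{re-prop}
From an r.e.\ set of tuples of ground terms over a finite untyped signature,
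one can construct a program, possibly with further function symbols, in which
some predicate has exactly these tuples as its answers.
\end{propo}

\subsection{Typed Logic Programming}

We use the type system of~\cite{HT92,DS00}. {\bf Types} are terms built from
{\bf constructors} and {\bf parameters}. The {\bf size} of a type is its
number of symbol occurrences, and $\pars(\sigma)$ is its set of parameters.
Type substitutions need not be idempotent.

A {\bf signature} $\Sigma$ consists of a finite set $\mathcal K$ of
constructors, including at least one constant, and a finite set $\mathcal F$
of function symbols. Each $f\in\mathcal F$ has a declaration
$f:\sigma_1,\dots,\sigma_m\to\sigma$ which is {\bf transparent}:
$\pars(\sigma_i)\subseteq\pars(\sigma)$ for all $i$. The signature has
{\bf flat ranges}~\cite{S01} if every range type $\sigma$ is a constructor
applied to distinct parameters. Each predicate has a tuple of types as its
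declared type.

A variable typing $\Gamma$ assigns types to variables. We have
$\Gamma\vdash X:\Gamma(X)$, and $\Gamma\vdash f(t_1,\dots,t_m):\sigma\Theta$
if $\Gamma\vdash t_i:\sigma_i\Theta$ for all $i$. An atom is well-typed if its
arguments have an instance of the declared type. By transparency,
\[
\sel_{f,i}(\sigma\Theta)=\sigma_i\Theta
\]
is a well-defined function on the instances of $\sigma$. It commutes with type
substitutions and introduces no parameters. Thus the type of a term determines
a type for each of its positions. The top positions of an atom are
$1,\dots,n$, and $\omega i$ is the $i$th child of position $\omega$.

\begin{lemma}[{\cite{HT92}; see \cite[Lemmas 4--6]{DS00}}]\label{typing-lemma}
If $\Gamma\vdash t:\sigma$ then $\Gamma\Theta\vdash t:\sigma\Theta$. If the two
sides of each equation in a unifiable set have a common type under $\Gamma$,
then the set has an MGU $\theta$ such that $\Gamma\vdash t:\sigma$ implies
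$\Gamma\vdash t\theta:\sigma$.
\end{lemma}

A well-typed program $P$ has {\bf subject reduction} wrt.\ a query $Q$ if, in
each most general derivation tree for $P\cup\{\s{go}\leftarrow Q\}$ with root
$\s{go}$, all atoms are well-typed under one variable typing.

\subsection{Conditions for Subject Reduction}

We present all conditions as special cases of one. Let each parameter in the
declared type of a predicate be marked as an {\bf input}, to be chosen by the
caller, or as an {\bf output}, to be chosen by the clause that is called. An
argument is {\bf mixed} if its declared type contains both kinds.

\begin{defi}\label{directed-def}
Consider a clause $a_0\leftarrow a_1,\dots,a_m$. Rename the declared types of
its atoms apart, and let $I_i$ and $O_i$ be the inputs and outputs of $a_i$. A
{\bf directed typing} is a pair $(\Gamma,\Theta)$ such that under $\Gamma$
the arguments of each atom have its declared type instantiated by $\Theta$,
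and
\begin{enumerate}
\item $\Theta$ is the identity on $I_0\cup O_1\cup\dots\cup O_m$,
\item $\pars(I_i\Theta)\subseteq I_0\cup O_1\cup\dots\cup O_{i-1}$ for
$1\le i\le m$,
\item $\pars(O_0\Theta)\subseteq I_0\cup O_1\cup\dots\cup O_m$.
\end{enumerate}
A program is {\bf directed} if each clause has a directed typing, and a query
$Q$ is directed if $\s{go}\leftarrow Q$ has one. A directed program
\begin{itemize}
\item is {\bf semi-generic} if no argument is mixed;
\item fulfils the {\bf head condition} if there are no outputs;
\item fulfils the {\bf body condition} if it is semi-generic and the typings
can be chosen so that every body atom has a variant of its declared type.
\end{itemize}
\end{defi}

Directedness is decidable. Infer the most general typing of the clause, and
check that the parameters in condition~1 remain distinct parameters, and that
no member of $O_j$ occurs in $I_i\Theta$ for $j\ge i\ge1$. These properties
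pass from any typing to the most general one. If they hold, replacing all
other parameters by a constant gives a directed typing.

In~\cite[Def.~11]{DS00}, argument positions are marked, as head-generic or
body-generic.\footnote{We read the second condition of that definition as
applying to the instantiated types, as do the proof and the example that
follow it.} For a predicate that is ever called, that definition forces the
two kinds of position to have disjoint parameters. Calling these inputs and
outputs respectively gives the formulation above.

\begin{defi}
Let $p$ have declared type $\bar\tau$ with inputs $\bar v$. A
{\bf specification} for $p$ over $\Sigma$ is a set $R$ of atoms $p(\bar t)$
over $\Sigma$, closed under renaming, each of which has a typing
$\Gamma\vdash\bar t:\bar\tau\Theta$ with $\Theta$ the identity on $\bar v$. A
program $P$ {\bf defines} $R$ if its signature extends $\Sigma$, it declares
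and marks $p$ as given, and $\Ans_P(p)=R$.

If $p$ has no outputs, then $\bar\tau\Theta=\bar\tau$, and we write $\Sub(R)$
for the set of types of all positions of atoms in $R$.
\end{defi}

\begin{propo}\label{sr-prop}
A directed program $P$ has subject reduction wrt.\ every directed query, and
each set $\Ans_P(p)$ is an r.e.\ specification.
\end{propo}

\begin{proof}
Fix a directed typing of each clause, and consider a skeleton. Give each node
$\nu$ its own copies $I_\nu$ and $O_\nu$ of the inputs and outputs of its
predicate, used both for its head and for the matching body atom of its
parent. Call these sets {\bf ports}. The typing at $\nu$ instantiates $O_\nu$
and the input ports of the children. Let $\delta$ be the union of all these
instantiations.

Order the ports by a depth-first traversal from left to right, listing $I_\nu$
on entering $\nu$ and $O_\nu$ on leaving it. The inputs of the root and the
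outputs of incomplete leaves are fixed by $\delta$. By
Def.~\ref{directed-def}, every other parameter is mapped to a type over
strictly earlier ports. So the powers of $\delta$ stabilise at some
$\delta^*$ with $\delta\delta^*=\delta^*$.

Consider an argument at a child $\nu$, with declared type $\tau$. The two
sides of its equation have types $\tau(\delta|_{I_\nu})$ and
$\tau(\delta|_{O_\nu})$. Applying $\delta^*$ turns both into $\tau\delta^*$.
Since $\delta^*$ fixes the inputs of the root, both claims follow from
Lemma~\ref{typing-lemma}; answers are clearly r.e.
\end{proof}

\begin{example}\label{compile-ex}
We compile nested pairs to code for a stack machine. As in~\cite{MW06}, the
type $\s{code(S)}$ records the stack $\s S$ that the code expects. The
constructors are $\s{int}$, $\s{empty}$, $\s{expr}$, $\s{code}/1$ and
$\s{pair}/2$.
\begin{verbatim}
num  : -> expr             mk : expr, expr -> expr
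halt : -> code(S)
load : code(pair(int,S))       -> code(S)
join : code(pair(pair(U,V),S)) -> code(pair(V,pair(U,S)))

compile : expr, code(empty)
comp    : expr, code(S), code(pair(W,S))

compile(E,C) <- comp(E,C,halt).
comp(num,load(K),K).
comp(mk(E1,E2),C,K) <- comp(E1,C,C1), comp(E2,C1,join(K)).
\end{verbatim}
With $\s S$ as input and $\s W$ as output, the program is directed. In the
last clause, the calls return $\s{W_1}$ and $\s{W_2}$, the second call has
input $\s{pair(W_1,S)}$, and the head returns $\s{pair(W_1,W_2)}$. The third
argument of $\s{comp}$ is mixed.
\end{example}

\section{The Width of Types}\label{width-sec}

We first introduce width, and then show that a program without mixed arguments
cannot produce answers of unbounded width.

\subsection{Pebbling a Type}

The following is the pebble game of Paterson and Hewitt~\cite{PH70}, played on
the subexpressions of a type.

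\begin{defi}
A type $\sigma$ has {\bf width} at most $k$ if there are sets of types
$\emptyset=M_0,M_1,\dots,M_n$, each with at most $k$ elements, such that
$\sigma\in M_n$, and each member of $M_{i+1}$ belongs to $M_i$ or has all its
arguments in $M_i$. Parameters and constants have no arguments. A
specification $R$ for a predicate without outputs has {\bf bounded width} if
the widths of the types in $\Sub(R)$ are bounded.
\end{defi}

Every subexpression of a member of $M_i$ belongs to some $M_j$ with $j\le i$.
Hence a subexpression of $\sigma$ is at most as wide as $\sigma$.

\begin{lemma}\label{chain-lemma}
Let $a\ge1$ and $\sigma_{i+1}=\sigma_i\Theta_i$ for $0\le i<n$. Suppose that
each $\sigma_i$ has at most $a$ parameters, and that $\sigma_0$ and all
$u\Theta_i$ with $u\in\pars(\sigma_i)$ have size at most $c$. Then $\sigma_n$
has width at most $a(c+1)$.
\end{lemma}

\begin{proof}
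Let $T_i=\{u\Theta_i\cdots\Theta_{n-1}\mid u\in\pars(\sigma_i)\}$. The set
$T_n$ consists of parameters and is reached in one move. For $i<n$, each
member of $T_i$ arises from a type of size at most $c$ by replacing its
parameters with members of $T_{i+1}$. So we get from $T_{i+1}$ to $T_i$ by
adding at most $ac$ types, bottom-up, and discarding what is not needed. We
get from $T_0$ to $\sigma_n$ in the same way.
\end{proof}

The next proof is the classical argument of~\cite{PH70}.

\begin{lemma}\label{wide-lemma}
The types built from $\s{int}$ and $\s{pair}$ have unbounded width.
\end{lemma}

\begin{proof}
Choose $2^h$ distinct such types of equal size. Put them at the leaves of a
complete binary tree of height $h$ whose inner nodes are labelled $\s{pair}$.
The nodes of this tree denote pairwise distinct types. Given
$M_0,\dots,M_n$ for the root, call a branch {\em blocked} at time $i$ if one
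of its nodes is in $M_i$. Let $i$ be the first time at which all branches are
blocked, and take a branch that is not blocked at time $i-1$. None of its
inner nodes can be in $M_i$, so its leaf is. For the same reason, each of the
$h$ subtrees hanging off this branch contains a member of $M_i$. Thus
$|M_i|\ge h+1$.
\end{proof}

\subsection{Semi-generic Programs Have Bounded Width}

Under the head condition, types are passed down a branch of the skeleton, and
Lemma~\ref{chain-lemma} applies directly. A semi-generic clause, however, can
pair the outputs of two recursive calls, so that arbitrarily wide types do
occur in derivation trees. We show that they never reach the answer. The idea
is to solve the type equations only partially, leaving a type alone as soon as
it involves two ports.

\begin{theorem}\label{bound-thm}
Let $P$ be semi-generic and let $p$ have no outputs. Then $\Ans_P(p)$ has
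bounded width, and a bound can be computed from $P$.
\end{theorem}

\begin{proof}
Fix directed typings. Let $a\ge1$ bound the number of parameters of a
predicate. Let $c$ bound the sizes of the types of positions in clauses, and
of the types substituted for parameters of predicates. Consider a skeleton
giving an answer for $p$, with ports and $\delta$ as in the proof of
Prop.~\ref{sr-prop}. Let $\bar v$ be the input port of the root.

{\em Normal types.} Rewrite $\sigma$ to $\sigma\delta$ whenever
$\pars(\sigma)$ is non-empty and lies within one port other than $\bar v$.
This process is deterministic. It terminates, since the port becomes earlier
at each step. Write $\nf(\sigma)$ for the result. We have
\begin{equation}\label{nf1}
\nf(\sigma\delta)=\nf(\sigma)
\quad\mbox{if $\pars(\sigma)$ lies within one port,}
\end{equation}
since $\sigma$ either rewrites to $\sigma\delta$ or equals it. If $\sigma$ is
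an instance of the range type of $f$, then so is $\nf(\sigma)$, and
\begin{equation}\label{nf2}
\nf(\sel_{f,i}(\nf(\sigma)))=\nf(\sel_{f,i}(\sigma)).
\end{equation}
Indeed, suppose that $\sigma$ rewrites to $\sigma\delta$. By transparency, the
parameters of $\sel_{f,i}(\sigma)$ lie within one port. Moreover
$\sel_{f,i}(\sigma\delta)=\sel_{f,i}(\sigma)\delta$. So by (\ref{nf1}), this
rewriting step does not change $\nf(\sel_{f,i}(\cdot))$.

{\em An invariant of unification.} Let $\mathcal W$ consist of the types
$\nf(\sigma)$, where $\sigma$ is the type of a position in a clause of the
skeleton. Define a relation $\triangleright$ between terms and members of
$\mathcal W$:
\begin{itemize}
\item $X\triangleright\rho$ if $X$ has type $\sigma$ in its clause and
$\rho=\nf(\sigma)$;
\item $f(t_1,\dots,t_m)\triangleright\rho$ if $\rho\in\mathcal W$ is an
instance of the range type of $f$, and
$t_i\triangleright\nf(\sel_{f,i}(\rho))$ for all $i$.
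\end{itemize}
By (\ref{nf2}) and induction, a term $t$ at a position of type $\sigma$ in a
clause satisfies $t\triangleright\nf(\sigma)$.

Consider the equation for an argument with declared type $\tau$. The argument
is not mixed, so $\pars(\tau)$ lies within one port, and the two sides have
types $\tau$ and $\tau\delta$, in some order. By (\ref{nf1}), both sides are
related to a common $\rho$. The transformations of the Martelli-Montanari
algorithm~\cite{MM82} preserve this property of equations. For decomposition,
this is the definition of $\triangleright$. For the elimination of $X=t$, note
that $X$ is related to exactly one type, and $t$ is related to it too. So
substituting $t$ for $X$ preserves $\triangleright$. The other transformations
are trivial. Applied to the solved form, the same observation shows that the
MGU $\theta$ preserves $\triangleright$.

{\em The answer.} If the root has head $p(\bar t)$ and declared type
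$\bar\tau$, we obtain $t_j\theta\triangleright\tau_j$ for all $j$. Types with
parameters among $\bar v$ are normal, and selectors lead from such types to
such types. Hence the type of each position of the answer lies in
$\mathcal W$, and has its parameters among $\bar v$. It therefore has the form
$\sigma\delta^n$, where $\sigma$ has size at most $c$ and each of
$\sigma,\sigma\delta,\dots,\sigma\delta^n$ has its parameters within one port.
By Lemma~\ref{chain-lemma}, its width is at most $a(c+1)$.
\end{proof}

\begin{coro}\label{compile-coro}
No semi-generic program, and in particular no program fulfilling the head
condition, defines the relation $\s{compile}$ of Ex.~\ref{compile-ex}.
\end{coro}

\begin{proof}
In the answer for an expression $E$, the subterm $\s{halt}$ has type
$\s{code}(\s{pair}(\sigma,\s{empty}))$, where $\sigma$ is $E$ with $\s{num}$
replaced by $\s{int}$ and $\s{mk}$ by $\s{pair}$. Now apply
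Lemma~\ref{wide-lemma} and Thm.~\ref{bound-thm}.
\end{proof}

The corollary also holds if programs are compared by the well-typed ground
instances of their answers. For suppose that an atom of the relation is an
instance of a non-ground answer. A variable of that answer has type $\s{expr}$
or $\s{code}(\sigma)$. It occurs in only one of the two arguments and has at
least two well-typed ground instances. This is impossible, as the relation is
one-to-one. So each atom of the relation is itself an answer, and the proof
applies.

\section{Defining Relations of Bounded Width}\label{define-sec}

We now prove the converse of Thm.~\ref{bound-thm}. By Prop.~\ref{re-prop}, a
program can compute a {\em description} of the desired answer. The problem is
to turn the description into the answer, whose subterms may range over
infinitely many types. We do this by wrapping all subterms into ``boxes'' of
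one common type.

\subsection{Assembling an Answer}

Fix $\Sigma$ and a predicate $p$ with declared type $(\tau_1,\dots,\tau_n)$
and inputs $\bar v$. We assume $n\ge1$; for $n=0$ the constructions are not
needed. A type over $\mathcal K$ is {\bf closed} if its parameters are among
$\bar v$. Fix $\ell\ge\max(2,n)$ greater than all arities in $\mathcal F$.

We add a type $\s{data}$, and freely add finitely many symbols of type
$\s{data},\dots,\s{data}\to\s{data}$. Such a symbol naming an object $o$ is
written $\nm o$. Ground terms of type $\s{data}$ are {\bf codes}. A {\bf word}
is a sequence $A=g_1\cdots g_j$ of new unary function symbols, and $A[t]$
stands for $g_1(\cdots g_j(t)\cdots)$.

\begin{defi}
Let $\s{box}$ be a type with parameters $\bar v$. A {\bf library} is a
directed program with
\begin{itemize}
\item a predicate $\s{root}$ of declared type
$(\s{data},\bar\tau,\s{box}^n)$, marked as $p$ is, and
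\item a predicate $\s{link}$ without outputs, whose declared type has the
instance $(\s{data},\s{box}^\ell)$,
\end{itemize}
such that for each code $d$, the queries $\s{root}(d,\bar X,\bar Y)$ and
$\s{link}(d,\bar Y)$ have at most one answer each. A {\bf link} is an initial
segment of a tuple computed for $\bar Y$ by a query of the second kind. We
require $(X,X)$ to be a link.

We write $\sim$ for the least equivalence relation on words such that
$AC\sim BC$ whenever $(A[X],B[X])$ is a link.
\end{defi}

When we put a tuple of fewer than $\ell$ terms into a clause, we pad it by
repeating its last component.

\begin{defi}\label{assemble-def}
A library {\bf assembles} an atom $p(\bar t)$ if there is a word $B_\omega$
for each position $\omega$ of the atom such that:
\begin{enumerate}
\item for some code $d$, the atom
$\s{root}(d,X_1,\dots,X_n,B_1[X_1],\dots,B_n[X_n])$ is an answer;
\item if $\omega$ carries the symbol $f/m$, then for some word
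$A_\omega\sim B_\omega$, the tuple
$(A_\omega[f(X_1,\dots,X_m)],B_{\omega1}[X_1],\dots,B_{\omega m}[X_m])$ is a
link;
\item if $\omega$ and $\omega'$ carry the same variable, then
$B_\omega\sim B_{\omega'}$.
\end{enumerate}
\end{defi}

The following {\bf driver} runs a sequence of calls to a library. It uses a
symbol $\s{env}:\s{box},\s{store}(\bar v)\to\s{store}(\bar v)$ and predicates
$\s{script}$, $\s{run}$ and $\s{at}$, without outputs, of types
$(\s{data},\s{data})$, $(\s{data},\s{store}(\bar v))$ and
$(\s{data},\s{store}(\bar v),\s{box})$.
\[
\begin{array}{l}
p(\bar X)\leftarrow\s{script}(D,S),\ \s{root}(D,\bar X,Y_1,\dots,Y_n),\\
\qquad\qquad\s{run}(S,\s{env}(Y_1,\cdots\s{env}(Y_n,E)\cdots)).\\[.5ex]
\s{run}(\s{nil},E).\\
\s{run}(\s{do}(D,I_1,\dots,I_\ell,S),E)\leftarrow
 \s{at}(I_1,E,Y_1),\dots,\s{at}(I_\ell,E,Y_\ell),\\
\qquad\qquad\s{link}(D,Y_1,\dots,Y_\ell),\ \s{run}(S,E).\\[.5ex]
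\s{at}(\s{one},\s{env}(Y,E),Y).\\
\s{at}(\s{next}(I),\s{env}(Y',E),Y)\leftarrow\s{at}(I,E,Y).
\end{array}
\]
These clauses are directed. Every atom in them has a variant of its declared
type, except possibly the call to $\s{link}$.

\begin{lemma}\label{assembly-lemma}
If a library assembles every atom of an r.e.\ specification $R$, then $R$ is
defined by the library, the driver, and clauses that involve only the type
$\s{data}$.
\end{lemma}

\begin{proof}
A {\em plan} is a query
$\s{root}(d_0,\bar X,Y_1,\dots,Y_n),\s{link}(d_1,\dots),\dots,
\s{link}(d_j,\dots)$,
where the $d_i$ are codes over the symbols introduced so far, and the other
arguments of the $\s{link}$ atoms are among the variables $Y_1,Y_2,\dots$. A
plan has at most one answer $\theta$. We call $p(\bar X)\theta$ its result.
The plans that have a result in $R$ form an r.e.\ set. By
Prop.~\ref{re-prop}, we can define $\s{script}$ so that its answers are exactly
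the encodings of these plans. The driver executes the encoded plan, keeping
$Y_i$ in the $i$th cell of the store. So every answer for $p$ is in $R$.

It remains to find a plan for a given $p(\bar t)\in R$. Take variables
$X_\omega$, $Y_\omega$ and $Y'_\omega$ for each position. The $\s{root}$ atom
imposes $Y_i=B_i[X_i]$. For each position $\omega$ carrying a symbol $f/m$, one
$\s{link}$ atom imposes
\[
Y'_\omega=A_\omega[f(X_{\omega1},\dots,X_{\omega m})],\qquad
Y_{\omega i}=B_{\omega i}[X_{\omega i}]\quad(1\le i\le m).
\]
Unused arguments are filled with fresh variables.

Now suppose that $Y=AC[t]$ has been imposed, and that $(A[X],B[X])$ or its
reverse is a link. Then a $\s{link}$ atom on $Y$ and a variable $Y'$ imposes
exactly $Y'=BC[t]$. Since $A_\omega\sim B_\omega$, a chain of such atoms, with
fresh intermediate variables, leads from $Y'_\omega$ to $Y_\omega$. It imposes
$B_\omega[f(X_{\omega1},\dots,X_{\omega m})]=B_\omega[X_\omega]$, that is,
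$X_\omega=f(X_{\omega1},\dots,X_{\omega m})$. In the same way we impose
$X_\omega=X_{\omega'}$ whenever $\omega$ and $\omega'$ carry the same variable.
The MGU of these equations maps $\bar X$ to a variant of $\bar t$.
\end{proof}

\subsection{Converting One Recipe into Another}

The word around a subterm will be a register program that builds its type. A
position gets one such program as the result of its own function symbol, and
another as an argument of its parent. These may be quite different, and a
clause cannot compare types. So we must transform one program into the other
by local changes, using boundedly many registers throughout.

We use parameters $r_1,r_2,\dots$, different from $\bar v$, as {\bf registers}.
A {\bf step} $e:m\to m'$ is an $m'$-tuple of types over $\mathcal K$, $\bar v$
and $r_1,\dots,r_m$. Steps compose by substituting the components of the
earlier step for the registers of the later one. The identity is
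$\id_m=(r_1,\dots,r_m)$. The {\bf product} $e\times e'$ places two steps side
by side, on consecutive blocks of registers.

Fix $c$ greater than all arities in $\mathcal K$, and at least the size of
every type in the declarations of $\mathcal F$ and $p$. A step is {\bf small}
if its components have size at most $c$.

\begin{defi}
A {\bf path} is a sequence $m_0\to m_1\to\dots\to m_j$ of small steps, where
$j\ge0$. Its {\bf value} is their composite, and its {\bf width} is
$\max_i m_i$. A {\bf recipe} for a closed type $\sigma$ is a path from $0$ to
$1$ with value $(\sigma)$.

On paths of width at most $N$, let $\approx_N$ be the least equivalence
relation such that $\gamma\eta\gamma'\approx_N\gamma\eta'\gamma'$ whenever
$\eta$ and $\eta'$ have length at most $2$, the same endpoints, and the same
value.
\end{defi}

A closed type $\sigma$ of width at most $k$ has a recipe of width at most $k$:
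restrict the sets $M_i$ to subexpressions of $\sigma$, list them as tuples,
and end with a projection.

A {\bf product} $\alpha_1\times\dots\times\alpha_j$ of paths starting at $0$ is
formed by inserting identity steps until they have equal length, and taking
products step by step. Its width is at most the sum of their widths.

\begin{lemma}\label{convert-lemma}
Let $b\ge1$ bound the arities in $\mathcal K$. Any two recipes of width at
most $k$ for the same type are related by $\approx_{bk}$.
\end{lemma}

\begin{proof}
Write $\approx$ for $\approx_{bk}$. We first establish three facts about
products of $j$ paths, where $1\le j\le b$ and each factor starts at $0$ and
has width at most $k$.

(i) {\em Up to $\approx$, a product does not depend on where identities are
inserted.} An identity step can be appended to a product, so we may compare
products of equal length. These are connected by moves that exchange, in one
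factor, an inserted identity with a neighbouring step. Such a move alters two
consecutive steps of the product and preserves their composite.

(ii) {\em If $\alpha_i\approx\alpha'_i$ for all $i$, then
$\alpha_1\times\dots\times\alpha_j\approx\alpha'_1\times\dots\times\alpha'_j$.}
We change one factor at a time. By (i), we may let $\alpha_i$ run first, while
the other factors wait at $0$ and so occupy no registers. The product is then
$\alpha_i\gamma$, where $\gamma$ depends only on the other factors and the
endpoint of $\alpha_i$. Clearly $\alpha_i\gamma\approx\alpha'_i\gamma$. Note
that no additional registers are needed here.

(iii) {\em If $\alpha$ ends at $m$, and $\rho_1,\dots,\rho_j$ are small steps
$m\to1$, then
$(\alpha\rho_1)\times\dots\times(\alpha\rho_j)\approx
\alpha\,(\rho_1,\dots,\rho_j)$.}
Let $\Delta_m:m\to jm$ make $j$ copies of the registers. For each step
$e:m'\to m''$ of $\alpha$, we have
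$e\,\Delta_{m''}\approx\Delta_{m'}\,(e\times\dots\times e)$. Since
$\Delta_0=\id_0$, it follows that
$\alpha\,\Delta_m\approx\alpha\times\dots\times\alpha$. Append
$\rho_1\times\dots\times\rho_j$ to both sides, and merge the last two steps on
the left.

We now argue by induction on the type $\sigma$. Consider a recipe
$\alpha\rho$ for $\sigma$, with last step $\rho$. If $\rho$ is a register, a
constant or a member of $\bar v$, and $\alpha$ is non-empty, then the last two
steps merge into one small step. Hence if $\sigma$ is a constant or a member
of $\bar v$, every recipe is related to the one-step recipe $(\sigma)$.

Otherwise $\sigma=K(\sigma_1,\dots,\sigma_j)$ with $j\ge1$. After merging, we
may assume $\rho=K(\rho_1,\dots,\rho_j)$. By (iii),
\[
\alpha\rho\ \approx\ \alpha\,(\rho_1,\dots,\rho_j)\,K(r_1,\dots,r_j)
\ \approx\ \bigl((\alpha\rho_1)\times\dots\times(\alpha\rho_j)\bigr)\,
K(r_1,\dots,r_j).
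\]
Each $\alpha\rho_i$ is a recipe of width at most $k$ for $\sigma_i$. By the
inductive hypothesis and (ii), the class of the right hand side does not
depend on the recipe we started from.
\end{proof}

\subsection{The Characterisation}

\begin{theorem}\label{main-thm}
Let $R$ be a specification for a predicate $p$ without outputs. The following
are equivalent:
\begin{enumerate}
\item $R$ is r.e.\ and has bounded width;
\item $R$ is defined by a program fulfilling the head condition;
\item $R$ is defined by a program fulfilling the body condition;
\item $R$ is defined by a semi-generic program.
\end{enumerate}
The programs in (2) and (3) need only auxiliary symbols with flat ranges, and
can be computed from a program as in (4).
\end{theorem}

\begin{proof}
Both (2) and (3) imply (4), which implies (1) by Thm.~\ref{bound-thm}. Assume
(1), with width bound $k_0\ge1$. Let $a\ge1$ bound the number of parameters in
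a declaration of $\mathcal F$. Put $k=ak_0$ and $N=bk$, with $b$ as in
Lemma~\ref{convert-lemma}.

{\em Boxes.} For $m\le N$, add a type $\s{box}_m(\bar v,r_1,\dots,r_m)$, and
let $\s{box}=\s{box}_0(\bar v)$. There are finitely many small steps
$e:m\to m'$ with $m,m'\le N$. We use each as a function symbol, and declare
\[
e:\s{box}_{m'}(\bar v,e)\to\s{box}_m(\bar v,r_1,\dots,r_m),
\qquad
\s{val}:r_1\to\s{box}_1(\bar v,r_1).
\]
These declarations are transparent and have flat ranges. Paths of width at
most $N$ are now words.

A {\em pattern of level $m$} is one of the following finitely many tuples.
\begin{itemize}
\item $(\eta[X],\eta'[X])$, where $\eta,\eta'$ are paths from $m$, of length
at most $2$ and width at most $N$, with the same endpoint and value.
\item $\bigl((\sigma)[\s{val}(f(X_1,\dots,X_j))],\,
(\sigma_1)[\s{val}(X_1)],\dots,(\sigma_j)[\s{val}(X_j)]\bigr)$, where
$f:\sigma_1,\dots,\sigma_j\to\sigma$ is in $\mathcal F$, with its parameters
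renamed to $r_1,\dots,r_m$. Here $(\sigma)$ and $(\sigma_i)$ are steps
$m\to1$.
\end{itemize}
All components of a pattern have type $\s{box}_m(\bar v,\bar r)$ under one
variable typing. We want a library in which $(\gamma[t_1],\gamma[t_2],\dots)$
is a link for every pattern $\bar t$ of level $m$ and every path $\gamma$ from
$0$ to $m$ of width at most $N$, and in which $\s{root}$ is given by the fact
\[
\s{root}(\s{nil},\bar X,(\tau_1)[\s{val}(X_1)],\dots,(\tau_n)[\s{val}(X_n)]).
\]

{\em Such a library assembles $R$.} Consider an atom of $R$, and a position
$\omega$ of type $\sigma\Theta$ carrying $f$ as above. By transparency, each
$r_i\Theta$ is a subexpression of $\sigma\Theta$, and so has a recipe of width
at most $k_0$. A product of these recipes is a path $\gamma_\omega$ from $0$ to
$m$ of width at most $k$; for $m=0$ take the empty path. Put
\[
A_\omega=\gamma_\omega\,(\sigma)\,\s{val},\qquad
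B_{\omega i}=\gamma_\omega\,(\sigma_i)\,\s{val},\qquad
B_i=(\tau_i)\,\s{val}.
\]
The tuples required in Def.~\ref{assemble-def} are then links. Each of these
words is a recipe of width at most $k$ for the type of its position, followed
by $\s{val}$. By Lemma~\ref{convert-lemma} and the patterns of the first kind,
two such words for the same type are related by $\sim$. This gives the
remaining requirements.

{\em A library with the head condition.} Declare $\s{link}_m$ with type
$(\s{data},\s{box}_m(\bar v,\bar r)^\ell)$ and no outputs, and let
$\s{link}=\s{link}_0$. For each pattern $\bar t$ of level $m$ and each symbol
$e:m\to m'$, take
\[
\begin{array}{l}
\s{link}_m(\nm{\bar t},\bar t).\\
\s{link}_m(\nm e(D),e(Y_1),\dots,e(Y_\ell))\leftarrow
\s{link}_{m'}(D,Y_1,\dots,Y_\ell).
\end{array}
\]
The heads have their declared types. The call instantiates its registers by
$e$.

{\em A library with the body condition.} Declare $\s{link}$ with type
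$(\s{data},\s{box}^\ell)$, and $\s{hole}_m$ with type
$(\s{data},\s{box}_0(\bar v)^\ell,\s{box}_m(\bar v',\bar r)^\ell)$. Here
$\bar v$ are inputs, while $\bar r$ and a fresh copy $\bar v'$ of $\bar v$ are
outputs. No argument is mixed. For $\bar t$ and $e$ as before, take
\[
\begin{array}{l}
\s{hole}_0(\s{nil},\bar Y,\bar Y).\\
\s{hole}_{m'}(\nm e(D),\bar Y,Z_1,\dots,Z_\ell)\leftarrow
\s{hole}_m(D,\bar Y,e(Z_1),\dots,e(Z_\ell)).\\
\s{link}(\nm{\bar t}(D),\bar Y)\leftarrow\s{hole}_m(D,\bar Y,\bar t).
\end{array}
\]
The calls have their declared types. The first head returns $\bar v$ for
$\bar v'$. The second returns $\bar v'$ and the tuple $e$, with $\bar v'$ in
place of $\bar v$. If $d$ lists the steps of $\gamma$ in reverse order, then
$\s{hole}_m(d,\bar Y,\bar Z)$ has the answer $Y_i=\gamma[Z_i]$.

In both libraries, the code determines which clauses are used, and the desired
tuples are links. So Lemma~\ref{assembly-lemma} gives (2) and (3). The
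construction is effective in $k_0$ and an enumeration of $R$, both of which
can be computed from a semi-generic program.
\end{proof}

For ordinary datatypes, including nested ones~\cite{BM98}, the condition on
width is always met.

\begin{coro}\label{flat-coro}
If $\Sigma$ has flat ranges and $p$ has no outputs, then every r.e.\
specification for $p$ over $\Sigma$ is defined by a program fulfilling the
head condition, over a signature with flat ranges.
\end{coro}

\begin{proof}
Let $\mathcal B$ be the finite set of subexpressions of types in the
declarations of $\mathcal F$ and $p$. Let $\mathcal C$ consist of all types
$\rho\Theta_1\cdots\Theta_j$, where $\rho\in\mathcal B$ and each $\Theta_i$
maps $\pars(\mathcal B)$ into $\mathcal B$. By Lemma~\ref{chain-lemma}, the
widths in $\mathcal C$ are bounded. As $\mathcal C$ contains each $\tau_i$, it
suffices to show that it is closed under selectors.

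Let $f:\sigma_1,\dots,\sigma_m\to K(\bar u)$, and write an instance of
$K(\bar u)$ in $\mathcal C$ as $\rho\Theta_1\cdots\Theta_j$ with $j$ minimal.
Then $\rho$ is not a parameter, since otherwise $j\ge1$ and
$\rho\Theta_1\in\mathcal B$. So $\rho=K(\bar\rho)$, and the $i$th selector
gives $\sigma_i\{\bar u/\bar\rho\}\Theta_1\cdots\Theta_j\in\mathcal C$.
\end{proof}

\section{Directed Programs Are Complete}\label{directed-sec}

With mixed arguments, we can replace the registers by a stack. We keep the
setting of Section~\ref{define-sec}, allow $p$ to have outputs, and treat the
members of $\bar v$ as constructors of arity $0$.

\subsection{Stack Words}

A step $m\to m'$ acts on a stack of types by replacing its top $m$ entries
with $m'$ entries. We write stacks with the top on the right. The
{\bf generators} are the steps
\[
K=(K(r_1,\dots,r_j)),\quad\s{swap}=(r_2,r_1),\quad\s{dup}=(r_1,r_1),\quad
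\s{drop}=(),
\]
which consume $j$, $2$, $1$ and $1$ entries. An {\bf operation} is a step
$g^{(h)}=g\times\id_h$, which applies the generator $g$ beneath the top $h$
entries. We identify $g^{(0)}$ with $g$. Every step is computed by some word of
operations: copy, discard and reorder the entries, and then apply
constructors. These generators are familiar from Burroni's presentation of
algebraic theories~\cite{B93}.

The {\bf postfix word} of a closed type is given by
$\pf{K(\sigma_1,\dots,\sigma_j)}=\pf{\sigma_1}\cdots\pf{\sigma_j}K$. It pushes
that type. For a tuple, $\pf{\bar\sigma}$ is the concatenation of the postfix
words.

\begin{defi}
A {\bf schema} is an expression $A_0\pf{r_1}A_1\cdots\pf{r_j}A_j$, where the
$A_i$ are words of operations, which runs from the empty stack without
underflow if $\pf{r_i}$ is read as pushing $r_i$. A {\bf rule} is a pair of
schemas with the same $j$ and the same final stack.

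Given a set of rules, $\simeq$ is the least equivalence relation such that
$\pf{\bar\rho}AC\simeq\pf{\bar\rho}BC$ whenever $\bar\rho$ is closed, $C$ is a
word, and $(A,B)$ arises from a rule by replacing each $\pf{r_i}$ with a
postfix word $\pf{\sigma_i}$.
\end{defi}

The placeholders occur once each and in the same order on both sides of a
rule. This is what will allow a directed clause to implement it. Nevertheless,
finitely many rules suffice to exchange, copy and erase postfix words.

\begin{lemma}\label{stack-lemma}
For every finite set of operations there is a finite set of rules with the
following property. If a word $A$ over these operations transforms the stack
$\bar\sigma$ of closed types into $\bar\sigma'$, then
$\pf{\bar\sigma}A\simeq\pf{\bar\sigma'}$.
\end{lemma}

\begin{proof}
For each constructor $K/j$, with $\bar r=r_1,\dots,r_j$, take the rules
\begin{align}
\pf{\bar r}\,K\,\pf{r_{j+1}}\,\s{swap}&\simeq
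\pf{\bar r}\pf{r_{j+1}}\,\s{swap}^{(0)}\cdots\s{swap}^{(j-1)}\,K,
\label{swap-rule}\\
\pf{\bar r}\,K\,\s{drop}&\simeq\pf{\bar r}\,\s{drop}\cdots\s{drop}
\quad\mbox{($j$ times)},\label{drop-rule}\\
\pf{\bar r}\,K\,\s{dup}&\simeq\pf{\bar r}\,C_j\,K^{(j)}\,K.\label{dup-rule}
\end{align}
Here $C_j$ is a word of operations $\s{dup}^{(h)}$ and $\s{swap}^{(h)}$ that
turns $\bar r$ into $\bar r,\bar r$. For each operation $g^{(h)}$ that is given
or occurs in these rules, add
\begin{equation}\label{lift-rule}
\pf{\bar r}\pf{\bar r'}\,g^{(h)}\simeq\pf{\bar r}\,g\,\pf{\bar r'},
\end{equation}
where $\bar r$ are now the entries consumed by $g$, and $\bar r'$ are $h$
further registers.

Call a generator $g$ {\em correct at} $\bar\sigma$ if
$\pf{\bar\sigma}g\simeq\pf{g(\bar\sigma)}$. The relation $\simeq$ is preserved
by prefixing postfix words and by appending arbitrary words. So by
(\ref{lift-rule}) and induction on the length of $A$, we have
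$\pf{\bar\sigma}A\simeq\pf{\bar\sigma'}$ provided that each generator in $A$ is
correct at the entries to which it is applied. This holds for the operations
in (\ref{swap-rule})--(\ref{dup-rule}) as well as for the given ones.

It remains to show that all generators are correct everywhere. For
constructors, this is the definition of postfix words. For $\s{swap}$ at
$(\sigma,\sigma')$, use induction on $\sigma=K(\sigma_1,\dots,\sigma_j)$: the
right hand side of (\ref{swap-rule}) applies $\s{swap}$ only to the pairs
$(\sigma_i,\sigma')$. For $\s{drop}$ and $\s{dup}$ at $\sigma$, use induction
again: the right hand sides of (\ref{drop-rule}) and (\ref{dup-rule}) apply
them only to the $\sigma_i$, and otherwise use $\s{swap}$ and $K$.
\end{proof}

\subsection{The Completeness Theorem}

\begin{theorem}\label{directed-thm}
A specification is defined by a directed program if and only if it is r.e. The
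program can be chosen so that, apart from $p$ and $\s{root}$, only one
predicate has mixed arguments.
\end{theorem}

\begin{proof}
Let $R$ be r.e. We construct a library that assembles $R$.

{\em Boxes.} Add a type constant $\varepsilon$, a binary constructor $\cdot$
which associates to the left, and a type $\s{stk}(\bar v,s)$, abbreviated
$\s{stk}(s)$. Let $\s{box}=\s{stk}(\varepsilon)$.

For each $f\in\mathcal F$, name its parameters $r_1,\dots,r_j$. For each type
$\sigma$ in its declaration, fix a word $E_{f,\sigma}$ of operations computing
the step $(\sigma):j\to1$. Likewise fix words $E_{p,\tau_i}$, where
$r_1,\dots,r_j$ are the outputs of $p$. Take the rules that
Lemma~\ref{stack-lemma} gives for the operations in these words, and the
trivial rule whose two schemas are empty. For each operation
$e=(e_1,\dots,e_{m'}):m\to m'$ that occurs in these words or rules, declare
\[
e:\s{stk}(s\cdot e_1\cdots e_{m'})\to\s{stk}(s\cdot r_1\cdots r_m).
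\]
Also declare $\s{top}:r_1\to\s{stk}(s\cdot r_1)$. All these declarations are
transparent.

{\em Pushing one type on $\ell$ stacks.} Declare $\s{push}$ with type
\[
(\s{data},\ \s{stk}(s_1),\dots,\s{stk}(s_\ell),\
\s{stk}(s_1\cdot w),\dots,\s{stk}(s_\ell\cdot w)),
\]
where $w$ is the only output. For each constructor $K/j$, take
\[
\s{push}(\nm K(D_1,\dots,D_j),\bar Y_0,\bar Z)\leftarrow
\s{push}(D_1,\bar Y_0,\bar Y_1),\dots,\s{push}(D_j,\bar Y_{j-1},\bar Y_j),
\]
where $\bar Y_j$ abbreviates $(K(Z_1),\dots,K(Z_\ell))$, also for $j=0$. The
$i$th call has inputs $\bar v$ and $s_h\cdot w_1\cdots w_{i-1}$, and output
$w_i$. The head returns $K(w_1,\dots,w_j)$. So the clause is directed. If $d$
encodes a closed type $\sigma$, then $\s{push}(d,\bar Y,\bar Z)$ has the single
answer $Y_h=\pf\sigma[Z_h]$.

{\em Links.} Declare $\s{link}$ with type $(\s{data},\s{stk}(s)^\ell)$. The
directed clause
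\[
\s{link}(\s{skip}(D,D'),\bar Y)\leftarrow
\s{push}(D,\bar Y,\bar Z),\ \s{link}(D',\bar Z)
\]
puts a common postfix word in front of all components of a link.

The other clauses have one common form. Suppose that we are given $\ell$
schemas $A^h_0\pf{r_1}\cdots\pf{r_j}A^h_j$ and terms $t^h$, for
$1\le h\le\ell$. Suppose that under one variable typing, $t^h$ has type
$\s{stk}(s\cdot\bar\rho^h)$, where $\bar\rho^h$ is the final stack of the
$h$th schema. Put $\bar t_i=(A^h_i[Y^h_{i+1}])_h$ for $i<j$, and
$\bar t_j=(A^h_j[t^h])_h$. With a new symbol $\s{name}$, form the clause
\[
\s{link}(\s{name}(D_1,\dots,D_j),\bar t_0)\leftarrow
\s{push}(D_1,\bar Y_1,\bar t_1),\dots,\s{push}(D_j,\bar Y_j,\bar t_j).
\]
Let $r_i$ be the output of the $i$th call. The inputs of that call are
$\bar v$ and the stacks reached from $s$ just before $\pf{r_i}$. They involve
only $\bar v$, $s$ and $r_1,\dots,r_{i-1}$. So the clause is directed. For all
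closed $\sigma_1,\dots,\sigma_j$, it gives the link whose $h$th component is
$A^h_0\pf{\sigma_1}\cdots\pf{\sigma_j}A^h_j[t^h]$. We take such a clause
\begin{itemize}
\item for each rule, with its two schemas and the terms $X,X$;
\item for each $f:\sigma_1,\dots,\sigma_m\to\sigma$, with the schema
$\pf{\bar r}E_{f,\sigma}$ and term $\s{top}(f(\bar X))$, followed by the schemas
$\pf{\bar r}E_{f,\sigma_i}$ and terms $\s{top}(X_i)$.
\end{itemize}
The clause for $\s{root}$ is formed in the same way, with $s=\varepsilon$, from
the schemas $\pf{\bar r}E_{p,\tau_i}$ and terms $\s{top}(X_i)$. Its head has
the arguments $\s{name}(\bar D)$, then $\bar X$, then the first $n$ components
of $\bar t_0$, and it returns $\bar r$. Codes determine which clauses are
used, so this is a library. By construction, $A\simeq B$ implies $A\sim B$.

{\em The library assembles $R$.} Let an atom of $R$ have type
$\bar\tau\Theta_0$. Replacing all parameters other than $\bar v$ by a constant,
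we may assume that this type is closed. For a position $\omega$ of type
$\sigma\Theta$ carrying $f$, put
\[
A_\omega=\pf{\bar r\Theta}E_{f,\sigma}\,\s{top},\quad
B_{\omega i}=\pf{\bar r\Theta}E_{f,\sigma_i}\,\s{top},\quad
B_i=\pf{\bar r\Theta_0}E_{p,\tau_i}\,\s{top}.
\]
The clauses above give the links and the $\s{root}$ answer required in
Def.~\ref{assemble-def}. By Lemma~\ref{stack-lemma}, each of these words is
related by $\sim$ to $\pf\rho\,\s{top}$, where $\rho$ is the type of its
position. So the other requirements hold too, and
Lemma~\ref{assembly-lemma} applies.
\end{proof}

\begin{coro}\label{all-coro}
Let $P$ be any well-typed program with subject reduction wrt.\ the query
$p(\bar X)$. Then some directed program, in which the parameters of $p$ are
outputs, has the same answers for $p$. If the declared type of $p$ has no
parameters and the signature of $P$ has flat ranges, then so has some program
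fulfilling the head condition.
\end{coro}

\begin{proof}
By subject reduction, $\Ans_P(p)$ consists of well-typed atoms. So it is an
r.e.\ specification when all parameters are outputs. Apply
Thm.~\ref{directed-thm} and Cor.~\ref{flat-coro}.
\end{proof}

\section{What Does the Head Condition Cost?}\label{cost-sec}

We first complete the table of the introduction. A program fulfilling the head
condition uses only {\bf monomorphic recursion} if, in each body atom whose
predicate is mutually recursive with the head predicate, parameters are
instantiated only by parameters or constants. This includes the usual case in
which a recursive call has the type of the head.

\begin{propo}\label{mono-prop}
A specification $R$ for a predicate without outputs is definable with the head
condition and monomorphic recursion if and only if $R$ is r.e.\ and $\Sub(R)$
is finite.
\end{propo}

\begin{proof}
Suppose that such a program with $q$ predicates defines $R$. By the proof of
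Thm.~\ref{bound-thm}, each type in $\Sub(R)$ has the form $\sigma\delta^n$,
with $\sigma$ of size at most $c$. Since there are no outputs, each
application of $\delta$ moves one node up a branch. It multiplies the size by
at most $c$, and preserves the size at a recursive call. A branch has at most
$q$ non-recursive calls. So the size is at most $c^{q+1}$.

Conversely, declare $\s{val}_\sigma:\sigma\to\s{box}(\bar v)$ for each $\sigma$
in $\Sub(R)$ or in $\bar\tau$. Let the word of a position of type $\sigma$ be
$\s{val}_\sigma$. Then Def.~\ref{assemble-def} asks for only finitely many
links, which we give as facts with distinct codes, together with $(X,X)$ and
the fact for $\s{root}$. Apply Lemma~\ref{assembly-lemma}.
\end{proof}

\begin{example}
Let $\s{c}:\ \to\s{t(U)}$, $\s{g}:\s{U}\to\s{t(U)}$ and
$\s{f}:\s{t(t(U))}\to\s{t(U)}$. Deransart and Smaus~\cite[Ex.~6]{DS00} study
the relation consisting of the atoms $\s{fgs}(i,\s f^i(\s g^i(\s c)))$; we
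write $i$ as a successor numeral. Each of their programs either violates the
head condition or uses polymorphic recursion. This is unavoidable by
Prop.~\ref{mono-prop}, since all types $\s t^{i+1}(\s U)$ occur. On the other
hand, these types have width $1$.
\end{example}

The duality suggested by this example is the equivalence of (2) and (3) in
Thm.~\ref{main-thm}. One may keep all heads at their declared types and
instantiate calls, or keep all calls at their declared types and instantiate
heads. The predicates $\s{link}_m$ and $\s{hole}_m$ show why: they traverse the
same path in opposite directions. Allowing both kinds of instantiation, in
separate arguments, gives nothing more.

This also answers the question whether semi-genericity is a significant
generalisation. It admits more programs, which may be much more natural than
their translations, but it admits no new relation for a predicate without
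outputs. The gain comes when one argument may combine a type chosen by the
caller with a type chosen by the callee. Example~\ref{compile-ex} has a single
such argument.

Letting the callee choose a type is not a new idea. It is the existential
quantification of Mitchell and Plotkin~\cite{MP88}, which Mercury offers for
predicates~\cite{J02}. In Def.~\ref{directed-def}, each clause makes its own
choice, and the order of dependencies is that of an attribute grammar
evaluated from left to right~\cite{DM93}. What is new here is that this
discipline is strictly more expressive than the head condition, and that it
is complete.

The separation depends on declarations such as that of $\s{join}$.
Smaus~\cite{S01} regards their availability in G\"odel as an artefact of its
syntax, but they have since become familiar from generalised algebraic
datatypes. Corollaries~\ref{compile-coro} and~\ref{flat-coro} show that the
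choice matters. With flat ranges, the head condition restricts only how a
specification without outputs is programmed. Without them, it restricts which
specifications can be programmed.

\section{Conclusion}\label{conclusion-sec}

For definite programs with transparent declarations, we have characterised the
sets of answers definable under the head condition, under its dual, and by
semi-generic programs. For a predicate without outputs, all three give the
r.e.\ specifications of bounded width (Thm.~\ref{main-thm}). Directed programs
give all r.e.\ specifications (Thm.~\ref{directed-thm}). So further refinements
of the conditions for subject reduction may accept more programs, but cannot
define more relations (Cor.~\ref{all-coro}).

Several questions remain open.
\begin{itemize}
\item Our translations preserve computed answers. We make no claim about
finite failure, termination under depth-first search, or efficiency. The proof
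of Lemma~\ref{convert-lemma} unfolds shared subexpressions, and we do not know
whether conversions of polynomial length and bounded width exist.
\item The constructions declare auxiliary types. Theorem~\ref{bound-thm} holds
with or without them, but we have no characterisation for programs that must
stay within a given signature.
\item It would be interesting to know whether width remains the right
invariant for higher-order programs, or in the presence of subtyping.
\end{itemize}

\end{document}
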